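# Last-Iterate Censored Exploration and the Optimal Convergence Time for the Dark Pool Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant, the time needed to learn a near-optimal allocation policy in the *Dark Pool Problem* of Ganchev, Kearns, Nevmyvaka and Vaughan, who showed that polynomial time suffices. With $K$ venues and volumes up to $V\ge K$, their guarantee takes $\Theta(V^2\ln(K/\delta)/\epsilon^3)$ steps. We also find the exact order when $K>V$. The upper bound rests on a guarantee of a stronger kind. We give an efficient algorithm for which, with high probability, *every* allocation is near-optimal, at all times and for arbitrary volume sequences. A regret bound does not imply this property.

## 1 Introduction

We study how quickly a learner can stop making poor allocations when its feedback is censored. At each step the learner receives up to $V$ indivisible units and divides them among $K$ venues. Each venue has a random capacity, drawn from an unknown distribution, and reports only how many of the submitted units it consumed. In the motivating application, the units are a client's shares and the venues are dark pools.

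Ganchev et al. (2009) introduced this problem. Their main theorem says that, with probability $1-\delta$, after polynomially many steps each allocation of their algorithm is $\epsilon$-optimal with probability $1-\epsilon$. The polynomial is left unspecified. Multiplying out the quantities in their proof sketch gives $KV^6/\epsilon^4$, up to logarithms. The theorem assumes i.i.d. volumes, fixes $\epsilon$ in advance, and allows a constant fraction of poor allocations forever.

Our first result removes these three restrictions. Suppose the current volume is $v$, and that $n$ steps so far have had volume at least $v$. We show that, with probability $1-\delta$, at every step the allocation of our algorithm is within

$$O\left(\sqrt{\frac{v(v+K)\,\big(\ln(K/\delta)+\ln\ln(3n)\big)}{n}}+\frac{Kv\ln(Kvn/\delta)}{n}\right)\tag{1}$$

of optimal. The volumes may be chosen adaptively, the venues may be correlated, and the algorithm needs neither $\epsilon$ nor $V$. The bound includes the steps spent exploring, which matters when each step is the order of a different client.

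Our second result settles the original problem. Let $\eta$ be the permitted probability of a poor allocation, so that Ganchev et al. take $\eta=\epsilon$. We prove that the optimal convergence time is

$$\Theta\left(\frac{V^2}{\epsilon^2}\left[\frac{\ln(\min\{K,V\}/\delta)}{\eta}+\frac{K\ln(1/\delta)}{1+\eta V}\right]\right).\tag{2}$$

The main difficulty is that any venue might deserve the entire volume, yet only one venue at a time can be tested with that much. Our algorithm measures tail probabilities at shallow positions, where many venues can be tested together. It uses deep submissions only to measure how far the tail *falls* beyond those positions. For any allocation still in contention this fall is small, so few deep submissions are needed.

### 1.1 Related Work

The closest subsequent work is that of Agarwal, Bartlett and Dama (2010), who study adversarial capacities. Over $t$ steps they obtain regret $O(V\sqrt{t\ln K})$ with fractional allocations and $O((VKt)^{2/3}(\ln K)^{1/3})$ with integral ones. The latter gives *average* loss $\epsilon$ after $\tilde O(K^2V^2/\epsilon^3)$ steps. For constant volume the problem is also a combinatorial semi-bandit with $KV$ items, and the bound of Kveton et al. (2015) gives average loss $\epsilon$ after $\tilde O(KV^2/\epsilon^2)$ steps. Related reductions appear in Zuo and Joe-Wong (2021) and Bernasconi et al. (2022). For constant volume and $\epsilon\le1$, our bound makes *every* loss at most $\epsilon$ after $\tilde O(V(V+K)/\epsilon^2)$ steps. For random volumes, even a $\sqrt t$ regret bound, converted by Markov's inequality, gives a dependence of $(\eta\epsilon)^{-2}$ where (2) has $\eta^{-1}\epsilon^{-2}$.

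Bounds that hold at all steps simultaneously are the *uniform last-iterate* guarantees of Liu et al. (2024). They show that such guarantees are strictly stronger than high-probability regret and uniform-PAC bounds, and that standard optimistic algorithms do not attain them at the optimal rate. Their linear bandit results apply here when the volume is constant, with a higher polynomial dependence on $K$ and $V$. For $V=1$, (1) recovers their bound for multi-armed bandits.

We borrow several ideas. The allocate-reestimate loop and greedy allocation are from Ganchev et al. Playing only actions that may still be optimal is the principle of action elimination (Even-Dar et al., 2006). Theorem 1 is an explicit design in the spirit of Kiefer and Wolfowitz (1960). Lugosi et al. (2017) use the fact that censored feedback reveals differences between order levels, and estimating a reference value plus a low-variance correction is familiar from reinforcement learning (Zhang et al., 2020). Section 5.1 adapts median elimination (Even-Dar et al., 2006; Zhou et al., 2014).

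## 2 Preliminaries

At time $t$ the learner sees a positive integer volume $V^t$, which may depend on the past. It chooses nonnegative integers $x_1^t,\dots,x_K^t$ with sum $V^t$ and observes $r_i^t=\min\{s_i^t,x_i^t\}$ for each $i$. Given the past, the volume and the allocation, the capacity $s_i^t$ has a fixed unknown distribution $P_i$ on the nonnegative integers. Throughout, $K\ge2$ and $0<\delta\le1/8$. The letter $C$ denotes absolute constants that may differ between occurrences.

A *unit* is a pair $e=(i,s)$ of a venue $i$ and a *depth* $s\ge1$. We identify an allocation $x$ with the set $\{(i,s):s\le x_i\}$, and write $f(x)=\sum_{e\in x}f(e)$ for any function $f$ on units. Let $T(i,s)=\sum_{j\ge s}P_i(j)$. Then $T(x)$ is the expected number of units consumed. The *loss* of $x$ is $\max_{|x'|=|x|}T(x')-T(x)$, and $x$ is *$\epsilon$-optimal* if its loss is at most $\epsilon$.

A *profile* is a function from units to $[0,1]$ that is nonincreasing in depth. For a profile $f$, the procedure $\mathrm{Greedy}(v,f)$ starts from the empty allocation and, $v$ times, adds a unit $(i,x_i+1)$ of largest value. It returns $v$ units whose values are at least those of all other units. The smallest of these is the *$v$th largest value* of $f$.

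## 3 Viable Allocations Suffice for Exploration

A *band* is a pair of profiles $L\le U$, which will later be confidence bounds on $T$. We call an allocation $x$ *viable* if

$$U(e)\ge L(e')\qquad\text{for all }e\in x,\ e'\notin x.$$

Thus no omitted unit is known to be better than an included one. If $f$ is a profile with $L\le f\le U$, then $\mathrm{Greedy}(v,f)$ is viable. In this section we construct a random viable allocation that is informative about all viable allocations of the same or smaller volume.

> **Algorithm 1:** *Allocate*.
>
> **Input:** Volume $v$, band $(L,U)$.
>
> Let $y=\mathrm{Greedy}(v,L)$, with units $e_1,\dots,e_v$ in the order chosen. Let $u$ be the $v$th largest value of $U$. Make one of the following moves, each with probability $1/3$.
>
> **Plain.** Return $y$.
>
> **Deep.** Pick a venue $i$ uniformly. Let $f$ equal $U$ on venue $i$ and $L$ elsewhere. Return $\mathrm{Greedy}(v,f)$, breaking ties in favor of $i$.
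>
> **Wide.** Call venue $i$ *eligible* if $L(i,s)>u$ for all $1\le s\le y_i$. Set
> $$\rho_i=\min\big\{K,\ |\{e\in y:L(e)\le U(i,y_i+1)\}|\big\}.$$
> For each $k\ge0$, split the eligible venues with $2^k\le\rho_i<2^{k+1}$ into groups of size $2^k$ and at most one smaller group. Select at most one group $S$, giving probability $2^k/(3K)$ to each group of level $k$. If none is selected, let $S=\emptyset$. Return
> $$\{e_1,\dots,e_{v-|S|}\}\cup\{(i,y_i+1):i\in S\}.$$

If level $k$ contains $K_k$ venues, then $\sum_k 2^k\lceil K_k/2^k\rceil\le K+\sum_{2^k\le K}2^k\le3K$. So the group probabilities sum to at most one.

**Theorem 1** *Algorithm 1 always returns a viable allocation of $v$ units. Let $q(e)$ be the probability that its output contains $e$, and let $x$ be any viable allocation with $|x|\le v$.*

*(a) Every $e\in x$ has $q(e)\ge1/(3K)$.*

*(b) For each $e\in x$, let $\bar e$ be a unit in the same venue, no deeper than $e$, such that all units of that venue shallower than $\bar e$ have $L>u$. Then*
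$$\sum_{e\in x}\frac1{q(\bar e)}\le18(|x|+K).$$

**Proof:** The plain and deep moves run Greedy on profiles within the band, so their outputs are viable. Consider a wide move with $g=|S|\ge1$, and put $h=L(e_{v-g+1})$. Each $i\in S$ has $\rho_i\ge g$, so $U(i,y_i+1)\ge h$. Hence all $v$ returned units have $U\ge h$, which implies $u\ge h$. By eligibility, the units of $y$ in venues of $S$ have $L>h$, so none of them is removed. The output is therefore an allocation. It is viable because every omitted unit has $L\le h$.

For (a), suppose that $(i,s)\in x$ is missing from the output $z$ of the deep move for $i$. Since $|z|\ge|x|$, some $e'\in z\setminus x$ lies in another venue. Viability of $x$ gives $L(e')\le U(i,s)$. When Greedy chose $e'$, the next unit of venue $i$ thus had at least as large a value, contradicting the tie-breaking rule.

For (b), the terms with $\bar e\in y$ are at most $3$ each, by the plain move. Suppose there are $j\ge1$ other terms, and consider one of them, in venue $i$. Every unit outside $y$ has $L\le L(e_v)\le u$, so all units shallower than $\bar e$ belong to $y$. It follows that $\bar e=(i,y_i+1)$ and that $i$ is eligible.

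The $j$ units $e$ in question lie in $x\setminus y$, so $|y\setminus x|\ge j$. By viability, each unit of $y\setminus x$ has $L\le U(e)\le U(\bar e)$. Hence $\rho_i\ge\min\{K,j\}$, and the wide move gives $q(\bar e)\ge\min\{K,j\}/(18K)$. These $j$ terms sum to at most $18\max\{j,K\}$. The total is at most $3(|x|-j)+18(j+K)$. ∎

## 4 The Last-Iterate Algorithm

Our algorithm maintains a shrinking band around $T$ and passes it to *Allocate*.

> **Algorithm 2:** Main algorithm.
>
> **Parameters:** Confidence $\delta$, and a scale $n_0\ge1$ (by default $n_0=1$).
>
> For $t=1,2,\dots$:
> 1. Compute the band $(L_t,U_t)$ of Section 4.2 from the steps before $t$.
> 2. Submit $x^t=\mathit{Allocate}(V^t,L_t,U_t)$ and record the consumptions.

If $L_t\le U_t$ ever fails, the algorithm allocates arbitrarily. The parameter $n_0$ serves only to remove an iterated logarithm when the target accuracy is known. The analysis has four steps.

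**Step 1:** We build a band whose width at a unit depends on the data at a shallower unit, called its *anchor*, and on the fall in $T$ between the two.

**Step 2:** The *Exploitation Lemma* shows that the largest total width of a viable allocation bounds both its loss and its total fall from the anchors.

**Step 3:** The *Exploration Lemma* shows that a block of steps divides this width by four, up to a sampling error.

**Step 4:** We iterate over blocks of doubling length.

For real $n\ge1$, define

$$A(n)=\ln\frac K\delta+6+2\ln\Big(2+\Big|\log_2\frac n{n_0}\Big|\Big),\qquad B(v,n)=\ln\frac{8Kvn}\delta,$$

$$\phi(v,n)=\sqrt{\frac{v(v+K)A(n)}n}+\frac{KvB(v,n)}n .$$

Differentiation gives $|A(n)-A(n')|\le\frac32|\ln(n/n')|$. Since $A\ge6$ and $B>1$, each of $\sqrt{A(n)/n}$, $B(v,n)/n$ and $\phi(v,n)$ decreases in $n$, and does so by at most a factor of two when $n$ doubles.

### 4.1 Convergence of the Estimators

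We use one standard martingale inequality.

**Lemma 1** *Let $X_1,X_2,\dots\in\{0,1\}$ be adapted, with conditional means $p_1,p_2,\dots$ Fix $\lambda\in(0,1]$ and $z>0$. With probability at least $1-2e^{-z}$, for all $t$,*
$$\Big|\sum_{\tau<t}(X_\tau-p_\tau)\Big|\le\lambda\sum_{\tau<t}p_\tau+\frac z\lambda .$$

**Proof:** Since $e^{\pm\lambda}-1\le\pm\lambda+\lambda^2$, both processes $\exp(\pm\lambda\sum(X_\tau-p_\tau)-\lambda^2\sum p_\tau)$ are nonnegative supermartingales starting at one. By Ville's maximal inequality, each ever exceeds $e^z$ with probability at most $e^{-z}$. ∎

Let $N_t(e)$ count the steps $\tau<t$ with $e\in x^\tau$. Let $q_\tau(e)$ be the probability that $e\in x^\tau$, given the past and $V^\tau$.

Whenever $x_i^\tau>j$, the learner sees whether $s_i^\tau=j$. For a power of two $N$, let $\hat P_i^N(j)$ be the frequency of this event in the *first* $N$ steps with $x_i^\tau>j$. Set

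$$\hat P_i^N[s',s)=\sum_{j=s'}^{s-1}\hat P_i^N(j),\qquad \hat T^N(i,s)=\max\{0,\,1-\hat P_i^N[0,s)\}.$$

Both are available once $N\le N_t(i,s)$. Define $P_i[s',s)$ by the same sum with $P_i$ in place of $\hat P_i^N$.

**Lemma 2** *With probability at least $1-\delta$, the following hold for all $t$, $i$ and $1\le s'\le s$, with $N$ in (a) and (b) any power of two not exceeding $N_t(i,s)$:*

*(a)* $\ |\hat T^N(i,s)-T(i,s)|\le20\sqrt{A(N)/N}$;

*(b)* $\ |\hat P_i^N[s',s)-P_i[s',s)|\le P_i[s',s)/80+240B(s,N)/N$;

*(c)* $\ N_t(i,s)\ge\frac12\sum_{\tau<t}q_\tau(i,s)-6B(s,1)$.

**Proof:** Fix $i$ and $N$. Partition $[0,1)$ into consecutive intervals $I_0,I_1,\dots$ of lengths $P_i(0),P_i(1),\dots$ For the analysis, draw $\omega_\tau$ uniformly from $I_{s_i^\tau}$. Given the past and $x^\tau$, it is uniform on $[0,1)$.

Let $J_\tau$ be the union of those $I_j$ for which $\tau$ is among the first $N$ steps with $x_i^\tau>j$. This set is determined before $\omega_\tau$ is drawn. For an interval $I$, let $X(I)$ count the $\tau<t$ with $\omega_\tau\in I\cap J_\tau$. The sum of the conditional means is $\sum_{\tau<t}|I\cap J_\tau|\le N|I|$. If $N\le N_t(i,s)$, equality holds for all $I\subseteq I_0\cup\dots\cup I_{s-1}$, and $X(I_j)=N\hat P_i^N(j)$ for $j<s$.

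For (b), apply Lemma 1 to $X(I_{s'}\cup\dots\cup I_{s-1})$ with $\lambda=1/80$ and $z=3B(s,N)$. The total failure probability is at most $\sum_{i,s,N}2s(\delta/(8KsN))^3<\delta/3$. Part (c) follows in the same way from the indicators of $(i,s)\in x^\tau$, with $\lambda=1/2$ and $z=3B(s,1)$.

For (a) we use dyadic chaining. Put $\theta=\sqrt{A(N)/N}$, and assume $\theta\le1/2$, since otherwise the claim is trivial. Let $k^*=\lceil\log_2(1/\theta)\rceil$. Apply Lemma 1 to each dyadic interval of length $2^{-k}$, for $0\le k\le k^*$, with $\lambda=2^{k/2}\theta\le1$ and $z=(k+1)A(N)$. Each count then differs from its sum of conditional means by at most $N\theta(k+2)2^{-k/2}$. The failure probability is at most $\sum_k2^{k+1}e^{-(k+1)A(N)}\le4e^{-A(N)}$. Summing over $i$ and $N$ gives at most $8e^{-6}\delta\sum_{j\ge2}j^{-2}<\delta/3$.

The interval $[0,P_i[0,s))$ is a disjoint union of at most one dyadic interval of each of these lengths and a remainder. The dyadic pieces contribute an error of at most $\theta\sum_k(k+2)2^{-k/2}\le16\theta$. The remainder lies inside a dyadic interval of length $2^{-k^*}\le\theta$, so both its length and its count divided by $N$ lie in $[0,4\theta]$. This gives $20\theta$ in total, and truncation at zero cannot increase the error. ∎

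We call the event of Lemma 2 the *good event*.

### 4.2 Constructing the Band

At time $t$, consider each unit $(i,s)$ with $N_t(i,s)\ge1$ and each $1\le s'\le s$. Let $M$ and $N$ be the largest powers of two not exceeding $N_t(i,s')$ and $N_t(i,s)$, respectively. With $D=\hat P_i^N[s',s)$, record for $(i,s)$ the interval

$$\hat T^M(i,s')-D\ \pm\ \left(20\sqrt{\frac{A(M)}M}+\frac D{40}+\frac{480B(s,N)}N\right).\tag{3}$$

Let $U_t(i,s)$ be the minimum of $1$ and all upper endpoints recorded so far in venue $i$ at depths at most $s$. Let $L_t(i,s)$ be the maximum of $0$ and all lower endpoints recorded so far in venue $i$ at depths at least $s$. Both are nonincreasing in depth, and the band shrinks with time. An allocation viable at time $t$ was therefore viable at all earlier times.

Define the *width*
$$w_t(i,s)=\max_{s'\le s}\big(U_t(i,s')-L_t(i,s')\big).$$

**Lemma 3** *On the good event, $L_t\le T\le U_t$ for all $t$. Moreover, if $e=(i,s)$ has $N_t(e)\ge1$ and $\bar e=(i,s')$ with $s'\le s$, then*
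$$w_t(e)\le\frac{T(\bar e)-T(e)}{12}+80\sqrt{\frac{A(N_t(\bar e))}{N_t(\bar e)}}+2000\,\frac{B(s,N_t(e))}{N_t(e)} .$$

**Proof:** Put $p=T(\bar e)-T(e)$ and $\beta=240B(s,N)/N$. Lemma 2(b) gives $p\le2(D+\beta)$, and hence $|D-p|\le D/40+2\beta$. With Lemma 2(a), this shows that (3) contains $T(e)$. The first claim follows because $T$ is a profile.

Lemma 2(b) also gives $D\le81p/80+\beta$. So (3) has length at most $p/12+40\sqrt{A(M)/M}+4.05\beta$. Replacing $M$ and $N$ by the actual counts costs a factor of at most two in the last two terms. This proves the stated bound for $U_t(e)-L_t(e)$.

For a depth $s''<s$, use the same bound with anchor depth $\min\{s',s''\}$. The fall in $T$ is no larger and both counts are no smaller, so the bound holds for $w_t(e)$. ∎

### 4.3 Exploitation and Exploration Lemmas

Let $W_t(v)$ be the maximum of $w_t(x)$ over allocations of $v$ units that are viable at time $t$. On the good event it is at most $v$ and nonincreasing in $t$. Let $u_t(v)$ be the $v$th largest value of $U_t$.

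The *$(t,v)$-anchor* of $e=(i,s)$ is the shallowest unit $(i,s')$ with $s'\le s$ and $L_t(i,s')\le u_t(v)$. If there is no such unit, the anchor is $e$ itself.

**Lemma 4 (Exploitation Lemma)** *On the good event, let $x$ be an allocation of $v$ units that is viable at time $t$. Its loss is at most $2W_t(v)$, and the $(t,v)$-anchors $\bar e$ of its units satisfy*
$$\sum_{e\in x}\big(T(\bar e)-T(e)\big)\le3W_t(v).$$

**Proof:** We omit the subscript $t$. The allocation $x'=\mathrm{Greedy}(v,U)$ is viable, and $U(x')$ is at least the optimal expected consumption. Choose a bijection $\pi:x\to x'$ that fixes $x\cap x'$. Viability of $x$ gives $L(\pi(e))\le U(e)$ for every $e\in x$. Thus

$$U(\pi(e))-T(e)\le w(\pi(e))+U(e)-T(e)\le w(\pi(e))+w(e).$$

Summing over $e$ bounds the loss.

If $\bar e\ne e$, then $T(\bar e)\le L(\bar e)+w(e)\le u(v)+w(e)\le U(\pi(e))+w(e)$. Hence $T(\bar e)-T(e)\le w(\pi(e))+2w(e)$, which also holds when $\bar e=e$. Summing proves the second claim. ∎

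**Lemma 5 (Exploration Lemma)** *There is an absolute constant $C_0\ge1$ such that, on the good event, if at least $m\ge1$ steps $\tau\in[\sigma,t)$ have $V^\tau\ge v$, then*
$$W_t(v)\le\tfrac14W_\sigma(v)+C_0\,\phi(v,m).$$

**Proof:** If $m<72KB(v,1)$, then $W_t(v)\le v\le72\phi(v,m)$. Assume otherwise. Fix $m$ of the given steps, and let $\mu(e)$ be the sum of $q_\tau(e)$ over them. Let $x$ attain $W_t(v)$, and let $\bar e$ be the $(\sigma,v)$-anchor of each $e\in x$.

At each chosen step $\tau$, the allocation $x$ was viable. Every unit shallower than an anchor had
$$L_\tau\ge L_\sigma>u_\sigma(v)\ge u_\tau(V^\tau).$$
So Theorem 1 applies at each of these steps. Part (a) gives $\mu(\bar e)\ge\mu(e)\ge m/(3K)$. Part (b) and the convexity of $1/q$ give

$$\sum_{e\in x}\frac1{\mu(\bar e)}\le\frac1{m^2}\sum_\tau\sum_{e\in x}\frac1{q_\tau(\bar e)}\le\frac{18(v+K)}m.\tag{4}$$

Since $m/(3K)\ge24B(v,1)$, Lemma 2(c) yields $N_t(\bar e)\ge\mu(\bar e)/4$ and $N_t(e)\ge m/(12K)\ge1$. Also $\mu(\bar e)/4\in[m/(12K),m]$, so
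$$A(\mu(\bar e)/4)\le A(m)+\tfrac32\ln(12K)\le3A(m).$$
Summing Lemma 3 over $x$ now gives

$$W_t(v)\le\frac1{12}\sum_{e\in x}\big(T(\bar e)-T(e)\big)+C\sum_{e\in x}\sqrt{\frac{A(m)}{\mu(\bar e)}}+C\,\frac{KvB(v,m)}m .$$

The first term is at most $W_\sigma(v)/4$, by Lemma 4 at time $\sigma$. The second is at most $C\sqrt{v(v+K)A(m)/m}$, by Cauchy–Schwarz and (4). ∎

### 4.4 Assembling the Pieces

**Theorem 2 (Main Theorem)** *With probability at least $1-\delta$, the following holds for Algorithm 2 simultaneously for all $t$, $v$ and $n\ge1$. If at least $n$ steps $\tau\le t$ have $V^\tau\ge v$, then every allocation of $v$ units that is viable at time $t$ has loss at most $C\phi(v,n)$. In particular, at every step $t$,*
$$\mathrm{loss}(x^t)\le C\,\phi(V^t,n_t),\qquad\text{where } n_t=|\{\tau\le t:V^\tau\ge V^t\}|.$$

**Proof:** Assume the good event and fix $v$. Let $t_1<t_2<\cdots$ be the steps with volume at least $v$. We claim that $W_{t_m}(v)\le4C_0\phi(v,m)$ for each power of two $m$ for which $t_m$ exists. This holds for $m=1$ because $\phi(v,1)\ge v$. If it holds for $m$, Lemma 5 gives

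$$W_{t_{2m}}(v)\le2C_0\phi(v,m)\le4C_0\phi(v,2m).$$

Given $n$, let $m$ be the largest power of two not exceeding it. Then $W_t(v)\le W_{t_m}(v)\le8C_0\phi(v,n)$, and Lemma 4 bounds the loss. The submitted allocation is viable by Theorem 1. ∎

Taking $n_0=1$ gives (1). We next show that, for $\epsilon\le1$, the second term of $\phi$ does not affect the order of the convergence time.

**Corollary 1** *Let $0<\epsilon\le1$ and $n^*=C_1v(v+K)\Lambda/\epsilon^2$, where $C_1$ is a large absolute constant and either*

- *$\Lambda=\ln(K/\delta)+\ln\ln(16v/\epsilon)$ and $n_0=1$, or*
- *$\Lambda=\ln(K/\delta)$ and $n_0=n^*$.*

*On the good event, once $n^*$ steps have had volume at least $v$, every viable allocation of at most $v$ units is $\epsilon$-optimal.*

**Proof:** In both cases $A(n^*)\le C\Lambda\ln C_1$. Also $B(v,n^*)\le C(\Lambda+\ln C_1+\ln v+\ln(1/\epsilon))$. Since $K\ln v\le K\ln K+v$, we obtain $KB(v,n^*)\le C(v+K)\Lambda(\ln C_1)/\epsilon$. Therefore
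$$\phi(v,n^*)\le C\epsilon\left(\sqrt{\frac{\ln C_1}{C_1}}+\frac{\ln C_1}{C_1}\right).$$
Choose $C_1$ large and apply Theorem 2, noting that $\phi$ increases with the volume. ∎

We close this section with two remarks. Each step takes time polynomial in $K$, the largest volume seen and $\ln t$, since only counters and the current band are stored. Also, up to logarithms, the second term of $\phi$ dominates only while the bound exceeds $1+v/K$. We do not claim that Theorem 2 is tight in that initial period.

## 5 Application: The Optimal Convergence Time

We now return to the setting of Ganchev et al., in which each volume is drawn independently of the past from an unknown distribution $Q$ on $\{1,\dots,V\}$. Say that an algorithm *converges by time $R$* if, for all $Q$ and $P_1,\dots,P_K$, with probability at least $1-\delta$,

$$\Pr\big(\mathrm{loss}(x^t)>\epsilon\ \big|\ \text{history before }t\big)\le\eta\qquad\text{for every }t>R.$$

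The algorithm may know $K,V,\epsilon,\eta$ and $\delta$.

**Theorem 3** *Let $K\ge2$, $V\ge4$, $0<\epsilon\le1/10$, $0<\eta\le1/3$ and $0<\delta\le1/8$. The least time by which any algorithm converges is within absolute constant factors of*
$$\frac{V^2}{\epsilon^2}\left[\frac{\ln(\min\{K,V\}/\delta)}{\eta}+\frac{K\ln(1/\delta)}{1+\eta V}\right].$$
*The upper bound is attained in polynomial time. The lower bound holds even when the venues are independent and $Q$ is known.*

When $K\le V$ the first term dominates, and Algorithm 2 can be used directly. When $K$ is much larger than $V$, it pays to discard venues first, since even small volumes can be used for that task.

### 5.1 Screening the Venues

**Proof of the upper bound:** We use three stages. Constants are chosen so that each of the five probabilistic claims below fails with probability at most $\delta/5$.

*Stage 1: choosing a target volume.* Allocate arbitrarily for $m=\lceil C\ln(1/\delta)/\eta\rceil$ steps, and let $v$ be the $\lceil\eta m/2\rceil$th largest volume seen. Let $v_\theta$ be the largest integer with $Q(V^t\ge v_\theta)\ge\theta$. By Chernoff bounds, at least $\eta m/2$ of the observed volumes are at least $v_\eta$, and fewer than $\eta m/2$ exceed $v_{\eta/4}$. Thus $v_\eta\le v\le v_{\eta/4}$, which gives

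$$Q(V^t>v)\le\eta,\qquad Q(V^t\ge v)\ge\eta/4.\tag{5}$$

*Stage 2: halving.* Let $S$ initially contain all venues. While $|S|>4v$, run rounds $k=1,2,\dots$ with

$$\alpha_k=\Big(\frac34\Big)^k\frac\epsilon{12v},\qquad m_k=\big\lceil C\alpha_k^{-2}\ln(2^k/\delta)\big\rceil .$$

At each step, *test* the next $\min\{V^t,v\}$ venues of $S$ in cyclic order by sending each one unit. Place any remaining units arbitrarily. When all venues of $S$ have had $m_k$ tests in this round, let $\hat p_i$ be the fraction of the first $m_k$ tests of venue $i$ in which $r_i\ge1$. Keep the $\lfloor|S|/2\rfloor$ venues with the largest $\hat p_i$.

We claim that round $k$ reduces the optimal expected consumption by at most $2v\alpha_k$, for all volumes up to $v$ at once. Let $\xi_i=|\hat p_i-T(i,1)|$. Tests are scheduled before capacities are drawn, so the results for each venue are i.i.d. Integrating Hoeffding's bound $\Pr(\xi_i>z)\le2e^{-2m_kz^2}$ gives $\mathrm E\,e^{m_k\xi_i^2}\le3$. By Jensen's and Markov's inequalities, a weighted average of the $\xi_i$, with weights fixed before the round, is at least $\alpha_k/4$ with probability at most $3e^{-m_k\alpha_k^2/16}$.

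Let $x^*$ be the greedy allocation of $v$ units within $S$ for the true profile $T$. A union bound over rounds lets us assume

$$\frac1{|S|}\sum_{i\in S}\xi_i<\frac{\alpha_k}4,\qquad\frac1v\sum_{i\in S}x_i^*\xi_i<\frac{\alpha_k}4 .$$

Let $h$ be the smallest $\hat p_i$ that is kept. Fewer than $|S|/4$ venues have $\xi_i>\alpha_k$, and $\lfloor|S|/2\rfloor-|S|/4>v-1/2$. So at least $v$ kept venues have $T(i,1)\ge h-\alpha_k$. Call these *spares*. Every unit in a discarded venue $i$ has $T\le h+\xi_i$.

For any $v'\le v$, let $x\subseteq x^*$ consist of the first $v'$ greedy choices. If $j$ units of $x$ lie in discarded venues, then $x$ uses at most $v-j$ spares. Move those $j$ units to distinct unused spares. This costs at most $\sum_ix_i^*(\xi_i+\alpha_k)\le2v\alpha_k$, proving the claim. The total cost of all rounds is at most $\sum_k2v\alpha_k\le\epsilon/2$.

In round $k$ we have $|S|\le K2^{1-k}$, and at most $v\le m_k|S|$ tests are surplus. Since $\sum_kk(8/9)^k$ converges, the stage makes at most $H=CKv^2\ln(1/\delta)/\epsilon^2$ tests. Every step makes at least one test, and each step with $V^t\ge v$ makes $v$. By (5) and a Chernoff bound, the length of the stage is

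$$O\Big(\min\Big\{H,\frac H{\eta v}\Big\}\Big)=O\Big(\frac{KV^2\ln(1/\delta)}{\epsilon^2(1+\eta V)}\Big),$$

where we used that $v^2/(1+\eta v)$ increases with $v$.

*Stage 3: learning.* At most $\min\{K,4v\}$ venues survive. Run Algorithm 2 afresh on them, with confidence $\delta/5$ and with $n_0$ tuned as in Corollary 1 to volume $v$ and accuracy $\epsilon/2$. On its good event, it needs
$$n^*=O\big(v^2\ln(\min\{K,V\}/\delta)/\epsilon^2\big)$$
steps of volume at least $v$. By (5) and a Chernoff bound, these arrive within $O(n^*/\eta)$ steps.

From then on, every allocation that the algorithm could make for a volume at most $v$ is within $\epsilon/2$ of the best on the surviving venues. It is therefore $\epsilon$-optimal overall. Larger volumes have probability at most $\eta$ by (5). Adding the lengths of the three stages completes the proof. ∎

### 5.2 A Matching Lower Bound

We use the chain rule for relative entropy and two standard testing inequalities (Tsybakov, 2009).

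- *Bretagnolle–Huber:* For any event $E$, $\ \mathbb P(E^c)+\mathbb P'(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$.
- *Fano:* If $E_1,\dots,E_k$ are disjoint and $\mathbb P_j(E_j)\ge1-\delta$ for each $j$, then $\frac1k\sum_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\ge(1-\delta)\ln k-\ln2$ for every distribution $\mathbb P_0$.

**Proof of the lower bound:** Let the volume be $V$ with probability $3\eta$ and $1$ otherwise. Put $\alpha=5\epsilon/V\le1/8$. We use two families of instances, indexed by

$$(k,b)=(K,0)\qquad\text{and}\qquad(k,b)=(\min\{K,\lfloor V/2\rfloor\},1).$$

Venue $i\le k$ has capacity $V$ with probability $p_i\in[1/2,3/4]$ and capacity $b$ otherwise. Any other venue has capacity zero. All capacities are independent.

Suppose that one venue is *best*, with a parameter $p^*$ exceeding every other by at least $\alpha$. At volume $V$ the optimal expected consumption is $Vp^*+kb(1-p^*)$. Each unit placed beyond depth $b$ in another of the first $k$ venues, or in a venue of capacity zero, costs at least $\alpha$. An $\epsilon$-optimal allocation has at most $V/5$ such units. It therefore has at least $V-kb-V/5>V/5$ units beyond depth $b$ in the best venue. So two instances of one family with different best venues share no $\epsilon$-optimal allocation of $V$ units.

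Now let an algorithm converge by time $R$. For each such instance, consider the following event on the learner's first $R$ steps: if given volume $V$ next, it would allocate $\epsilon$-optimally for that instance with probability at least $2/3$. This event has probability at least $1-\delta$ under that instance, and the events for different best venues are disjoint. Let $M_j$ count the steps $t\le R$ with $x_j^t>b$. Only these steps carry information about $p_j$.

Take the base instance with $p_1=1/2+\alpha$ and all other parameters $1/2$. For $2\le j\le k$, compare it with the instance in which $p_j$ is raised to $1/2+2\alpha$. Each informative step contributes relative entropy $-\frac12\ln(1-16\alpha^2)\le16\alpha^2$. The Bretagnolle–Huber inequality gives, with the expectation taken under the base instance,

$$16\alpha^2\,\mathrm E M_j\ge\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta.\tag{6}$$

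In the first family, $\sum_j\mathrm EM_j\le R(1+3\eta V)$. Summing (6) over $j$ yields

$$R=\Omega\Big(\frac{KV^2\ln(1/\delta)}{\epsilon^2(1+\eta V)}\Big).$$

In the second family, steps of volume one are uninformative, so $\mathrm EM_j\le3\eta R$. Then (6) yields $R=\Omega(V^2\ln(1/\delta)/(\eta\epsilon^2))$.

Finally, still in the second family, let $\mathbb P_0$ be the law of the history when all parameters are $1/2$. Let $\mathbb P_j$ be its law when $p_j$ alone is raised to $1/2+\alpha$. Then $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le3\eta R\cdot4\alpha^2$. For $k\ge4$, Fano's inequality gives $12\eta R\alpha^2\ge\frac38\ln k$. For $k\le3$ the previous bound suffices, since $\ln k\le\ln(1/\delta)$. As $\min\{K,V\}\le3k\le k^3$, we conclude that

$$R=\Omega\Big(\frac{V^2\ln(\min\{K,V\}/\delta)}{\eta\epsilon^2}\Big).$$

The larger of the bounds from the two families is at least half their sum. ∎

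For $\eta=1/3$ the volume in this construction is constant, and the bound is $\Omega(V(V+K)\ln(1/\delta)/\epsilon^2)$. It applies even to algorithms that explore without restriction until time $R$. The leading term of (1) is therefore optimal apart from its $\ln K$ and iterated-logarithm terms.
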